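# Exact conditions on the scales for radial-basis function networks to be universal approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which sets of scales allow Radial Basis Function (RBF) networks, with units $\sigma(ax+\theta)$ on $\mathbb R^n$, to be universal approximators. The activation function is continuous almost everywhere and locally essentially bounded, with no restriction on its growth. We show that if it is universal when all scales $a$ are allowed, then it remains universal when $a$ is confined to any set with a finite accumulation point. For $n\ge2$, no other set has this property: each of them, however dense at infinity, fails on every ball for some smooth universal activation function. For $n=1$, and for activation functions of polynomial growth, we obtain a different exact condition. Examples are given to illustrate the difference.

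*Keywords:* Universal approximation; Radial-basis function networks; Restricted scales; Convolution equations

## 1. Introduction

The approximation power of networks with one hidden layer is the subject of a large literature (Cybenko, 1989; Hornik, 1993; Leshno, Lin, Pinkus, & Schocken, 1993; Mhaskar & Micchelli, 1992; Park & Sandberg, 1991; Pinkus, 1999). Two questions recur in it: which activation functions are universal, and how far the hidden parameters can be restricted.

We consider RBF networks with a single linear output. They realize the functions

$$\sum_{i=1}^N c_i\,\sigma(a_ix+\theta_i),$$

where $\sigma$ maps $\mathbb R^n$ into $\mathbb R$, $c_i\in\mathbb R$ is an output weight, $\theta_i\in\mathbb R^n$ is a 'shift', and $a_i\in\mathbb R$ is a 'scale', the reciprocal of the usual spread parameter.

Park and Sandberg (1991) proved universality for bounded, integrable, almost everywhere continuous $\sigma$ with non-zero integral. Liao, Fang, and Nuttle (2003, Theorem 2) dropped integrability. Their theorem asserts universality, with all scales allowed, for every non-polynomial $\sigma$ that is continuous almost everywhere and locally essentially bounded.

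For $n\ge2$ that statement needs a correction, as $\sigma(x)=e^{x_1}$ shows. The proof tacitly uses that the partial derivatives of $\sigma$ of each fixed order are linearly independent. We call such functions 'nondegenerate'. For continuous $\sigma$ and unrestricted scales, it is classical that nondegeneracy is the right condition. This follows from the mean value theorem of Zalcman (1973), and related results are in Schwartz (1944), Pinkus (1996), and Voigtlaender (2023).

Restricted scales have been studied mainly for univariate activation functions. Hornik (1993) showed that small weights suffice. Pinkus (1999, Section 3) showed that, for $n=1$ and continuous $\sigma$, any set of scales with a finite accumulation point suffices. This is the closest earlier result known to us. It rests on the spectral synthesis theorem of Schwartz (1947), which is false in every dimension $n\ge2$ (Gurevich, 1975).

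In this paper, we solve the problem of restricted scales in all dimensions. Under the regularity assumptions of Liao et al., we show that every nondegenerate $\sigma$ is universal with scales taken from any set having a finite accumulation point. We then prove the converse for $n\ge2$: every set without such a point fails for some smooth nondegenerate $\sigma$. This converse is false for $n=1$. There, as for activation functions of polynomial growth, the exact condition is the completeness of the exponentials $e^{iat}$ on every bounded interval.

Section 2 fixes the notation and states the tools that we quote. Section 3 contains the theorems and their proofs. Section 4 gives examples, and Section 5 concludes.

## 2. Basic definitions and notations

We write $K$ for a compact subset of $\mathbb R^n$, $C(K)$ for the real continuous functions on $K$, and $C_c^\infty$ for the smooth functions of compact support. The class $\mathcal M$ consists of the functions $\sigma:\mathbb R^n\to\mathbb R$ that are continuous almost everywhere and locally essentially bounded, with respect to Lebesgue measure. For $A\subset\mathbb R$ and $\Theta\subset\mathbb R^n$, put

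$$\Sigma(\sigma,A,\Theta)=\operatorname{span}\{\sigma(ax+\theta):a\in A,\ \theta\in\Theta\},\qquad \Sigma(\sigma,A)=\Sigma(\sigma,A,\mathbb R^n).$$

As in Liao et al. (2003), density in $C(K)$ refers to the norm of $L^\infty(K)$. When $\sigma$ is locally bounded, our proofs give uniform approximation at every point of $K$.

A locally integrable function $\sigma$ is *nondegenerate on an open set $U$* if no non-zero homogeneous polynomial $P$ satisfies $P(D)\sigma=0$ on $U$ in the sense of distributions. Here $D=(\partial_1,\dots,\partial_n)$. We allow complex coefficients, which makes no difference for real $\sigma$. If $U$ is not mentioned, it is $\mathbb R^n$. For $n=1$, nondegenerate means not almost everywhere equal to a polynomial.

A set $A\subset\mathbb R$ is *complete* if no non-zero compactly supported distribution on $\mathbb R$ has a Fourier transform vanishing on $A$. Equivalently, $\{e^{iat}:a\in A\}$ has dense span in the continuous functions on every compact interval. Removing the point $0$ does not affect completeness. Beurling and Malliavin (1967) characterized complete sets by a density.

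Points of $\mathbb C^2$ are written $\zeta=(z,w)$. We put $\langle z\rangle=1+|z|$ and $\langle\zeta\rangle=1+|\zeta|$, and denote area measure on $\mathbb C$ by $d^2z$. Complex powers are principal. The letters $C$ and $c$ denote positive constants that may change from line to line.

Besides the Paley–Wiener theorems, we quote two results.

**(H)** (Hörmander, 1990, Theorem 4.4.2.) If $\Phi$ is plurisubharmonic on $\mathbb C^2$ and $\Gamma$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\Gamma|^2e^{-\Phi}<\infty$, then $\bar\partial v=\Gamma$ has a solution with
$$\int|v|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\le\int|\Gamma|^2e^{-\Phi}.$$

**(S)** (Schwartz, 1947.) A translation invariant space of continuous complex functions on $\mathbb R$, closed under locally uniform convergence, is the closed span of the functions $x^je^{sx}$ that it contains.

## 3. Main results

We begin with smooth activation functions, and show that any scale can be reproduced from any bounded infinite set of scales. The kernels in the proof are the repeated convolutions familiar from the theory of quasi-analytic classes (Hörmander, 1983, Section 1.3).

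**Theorem 1.** *Let $\phi\in C^\infty(\mathbb R^n)$, let $A\subset[-L,L]$ be infinite, and let $T>0$ satisfy $|x_1|+\dots+|x_n|\le T$ on $K$. Let $t\in\mathbb R$, $\theta\in\mathbb R^n$ and $\rho>eT(L+|t|)$. Then $\phi(tx+\theta)$ is a uniform limit on $K$ of functions in $\Sigma(\phi,A,\theta+[-\rho,\rho]^n)$.*

**Proof.** Let $\kappa_N$ be the uniform probability measure on $[-\rho/N,\rho/N]^n$, and put $\phi_N=\phi*\kappa_N^{*N}$. The $N$-fold convolution $\kappa_N^{*N}$ is supported in $[-\rho,\rho]^n$. Each of its coordinates has mean zero and variance $\rho^2/(3N)$. Hence $\phi_N\to\phi$ locally uniformly.

Fix $x\in K$. The directional derivative $(x\cdot D)\kappa_N$ is a measure of total variation at most $TN/\rho$. Put $H(s)=\phi_N(sx+\theta)$, and let one derivative fall on each factor $\kappa_N$. This gives

$$|H^{(N)}(s)|\le M(TN/\rho)^N\qquad(|s|\le L+|t|),$$

where $M$ is the maximum of $|\phi|$ on a compact set independent of $N$ and $x$.

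Choose distinct $a_1,\dots,a_N\in A$, with Lagrange basis polynomials $l_1,\dots,l_N$. The remainder formula for interpolation yields

$$\Big|\phi_N(tx+\theta)-\sum_{j=1}^Nl_j(t)\phi_N(a_jx+\theta)\Big|\le M\Big(\frac{TN}{\rho}\Big)^N\frac{(L+|t|)^N}{N!}\le M\Big(\frac{eT(L+|t|)}{\rho}\Big)^N.$$

The right side tends to zero. Finally, each $\phi_N(a_jx+\theta)$ is a uniform limit on $K$ of Riemann sums, and these belong to the required span. □

The next lemma passes from smooth functions to $\mathcal M$. It is the mollification step of Leshno et al. (1993) and Liao et al. (2003).

**Lemma 1.** *If $\sigma\in\mathcal M$ is locally bounded and $\omega\in C_c^\infty(\mathbb R^n)$, then $\sigma*\omega$ is a locally uniform limit of linear combinations of the functions $\sigma(\cdot-y)$, $y\in\operatorname{supp}\omega$.*

**Proof.** Partition $\operatorname{supp}\omega$ into finitely many Borel sets $\Delta_i$ of diameter less than $\delta$, and pick $y_i\in\Delta_i$. Let $o_\delta(y)$ be the oscillation of $\sigma$ on the open ball of radius $\delta$ about $y$. Then

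$$\Big|\sigma*\omega(x)-\sum_i\sigma(x-y_i)\int_{\Delta_i}\omega\Big|\le\|\omega\|_\infty\int_{x-\operatorname{supp}\omega}o_\delta(y)\,dy.$$

As $\delta\to0$, the functions $o_\delta$ stay locally bounded and tend to zero almost everywhere. Dominated convergence on the compact set $K-\operatorname{supp}\omega$ gives uniform convergence for $x\in K$. □

**Theorem 2.** *Let $\sigma\in\mathcal M$, and let $A,L,K,T$ be as in Theorem 1. If $\sigma$ is nondegenerate on an open set $U$, then*
$$\Sigma\big(\sigma,A,\,U+[-3LT,3LT]^n\big)$$
*is dense in $C(K)$. If $\sigma$ is degenerate on $\mathbb R^n$ and $K$ has an interior point, then even $\Sigma(\sigma,\mathbb R)$ is not dense in $C(K)$.*

**Proof.** For the first assertion, remove $0$ from $A$, and truncate $\sigma$ by a continuous function that dominates $|\sigma|$ almost everywhere. This preserves continuity points and changes each unit only on a null set. So we may assume that $\sigma$ is locally bounded.

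Let $V$ be the closed subspace of $C(K)$ consisting of uniform limits of the networks in question, and suppose that $V\ne C(K)$. Then some non-zero signed measure $\lambda$ on $K$ annihilates $V$. Since polynomials are dense in $C(K)$, there is a $k\ge0$ for which the homogeneous polynomial

$$P(\xi)=\int_K(x\cdot\xi)^k\,d\lambda(x)\tag{1}$$

is not zero.

Take $\theta\in U$ and $\omega\in C_c^\infty$ with $\theta-\operatorname{supp}\omega\subset U$, and put $\phi=\sigma*\omega$. By Lemma 1 and Theorem 1 with $\rho=3LT$, we have $\int\phi(tx+\theta)\,d\lambda(x)=0$ for all small $|t|$. Differentiating $k$ times at $t=0$ gives $(P(D)\sigma)*\omega(\theta)=0$. Thus $P(D)\sigma=0$ on $U$, a contradiction.

For the second assertion, let $P(D)\sigma=0$ with $P=\sum c_\alpha\xi^\alpha$ real, homogeneous and non-zero. After multiplication by $\xi_1$, we may assume that $P$ has positive degree. Then $P(D)$ annihilates every network, and hence every limit of networks in the interior of $K$. But $P(D)P=\sum\alpha!\,c_\alpha^2\ne0$. □

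Thus an accumulating set of scales is as good as the whole line. If $\sigma$ is nondegenerate on a bounded set, then all hidden parameters can be kept in a bounded set that is independent of the target and the accuracy.

We now prepare the converse. The activation function will be a superposition of exponentials $e^{zx_1+wx_2}$ along a curve $w=\psi(z)$. We need entire functions that are extremely small on a part of each of many dilates of this curve. Four lemmas provide them.

Call a sequence $(\beta_m)_{m\ge1}$ *admissible* if $0<\beta_1\le1/2$ and $0<\beta_{m+1}\le\beta_m/2$. Given such a sequence, define holomorphic functions on $\mathbb C\setminus(-\infty,0]$ by

$$g_k(z)=\sum_{m\ge k}\big(z-z^{1-\beta_m}\big),\qquad g_*(z)=\sum_{m\ge1}\frac{z-z^{1-\beta_m}}m.$$

Put $u_k=\operatorname{Re}g_k$, $u=u_1$, and

$$\Omega=\{z:\operatorname{Re}z\ge2,\ u(z)\ge0\},\qquad d(z)=\operatorname{dist}(z,\Omega),\qquad \ell(z)=\langle z\rangle^{3/4}/20.$$

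The set $\Omega$ is closed and contains $[2,\infty)$. For $|z|\ge1$ we have $|1-z^{-\beta}|\le\beta|\log z|$. Since $\sum\beta_m\le1$, it follows that

$$|g_k'(z)|,\ |g_*'(z)|\le\log|z|+5\qquad(|z|\ge1).\tag{2}$$

Every term of $u(iy)$ is negative. Integrating (2) from $iy$ to $z=x+iy$ therefore gives, for each $m$,

$$u(z)\le x(\log|z|+5)-|y|^{1-\beta_m}\sin(\pi\beta_m/2)\qquad(x\ge0,\ |y|\ge1).\tag{3}$$

**Lemma 2.** *(a) For $\operatorname{Re}z>0$ and $a\ge1$,*
$$u_k(z)\ge u(z)-k\operatorname{Re}z,\qquad u_k(az)\ge a\,u_k(z).$$
*In particular, $a\Omega\subset\Omega$, and $d(az)\le a\,d(z)$ for all $z\in\mathbb C$.*

*(b) $\operatorname{Re}g_*(z)/\operatorname{Re}z\to\infty$ as $z\to\infty$ in $\Omega$.*

**Proof.** Part (a) follows term by term from $\operatorname{Re}z^{1-\beta_m}\ge0$ and $a^{1-\beta_m}\le a$.

For (b), let $z=re^{i\vartheta}\in\Omega$. Put $v_m=\operatorname{Re}(z-z^{1-\beta_m})$ and $V_k=v_1+\dots+v_k$. The function $b\mapsto r^{1-b}\cos((1-b)\vartheta)$ is positive and log-concave on $[0,1]$. If its value at $\beta_m$ exceeds its value at $0$, the same is true throughout $(0,\beta_m)$. So once one $v_m$ is negative, all later ones are negative. Since $\sum v_m=u(z)\ge0$, every $V_k$ is non-negative.

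By (3), $|z|^{1-\beta_{m+1}}=O(\operatorname{Re}z\,\log|z|)$ on $\Omega$. Hence $|z|^{1-\beta_m}=o(\operatorname{Re}z)$, and $V_k/\operatorname{Re}z\to k$ for each fixed $k$. Summation by parts gives

$$\operatorname{Re}g_*(z)=\sum_{k\ge1}\frac{V_k}{k(k+1)}.$$

The lower limit in (b) is therefore at least $\sum_{k\le N}1/(k+1)$ for every $N$. □

**Lemma 3.** *There are entire functions $h_k$ with $h_k(0)=1$ such that, with an absolute constant $C$,*

$$|h_k(z)|\le\exp\big(C\beta_k^{1/2}\langle z\rangle^2\big)\qquad(z\in\mathbb C),\tag{4}$$

$$|h_k(z)|\le C|z|^2e^{-u_k(z)}\qquad(|z|\ge1,\ |\arg z|\le3\pi/4).\tag{5}$$

**Proof.** The function

$$N(t)=\sum_{m\ge k}\frac{\sin\pi\beta_m}{\pi}\,t^{1-\beta_m}$$

increases continuously from $0$ to $\infty$, and $N(t)\le2\beta_k\max(t,\sqrt t)$. Define $t_j$ by $N(t_j)=j$ for $j\ge1$. Then $t_j\ge j/(2\beta_k)$. The fractional part $\{N(t)\}$ is at most $\sqrt{N(t)}$, so

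$$b:=\int_0^\infty\frac{\{N(t)\}}{t(t+1)}\,dt\le C\beta_k^{1/2}.$$

Set

$$h_k(z)=e^{-bz}\prod_{j\ge1}\Big(1+\frac z{t_j}\Big)\Big(1+\frac1{t_j}\Big)^{-z}.$$

The product converges because $\sum t_j^{-2}\le C\beta_k^2$. The inequalities $|(1+s)e^{-s}|\le e^{|s|^2/2}$ and $0\le1/t-\log(1+1/t)\le1/(2t^2)$ give (4).

From $\int_0^\infty t^{-\beta}(t+z)^{-1}dt=\pi z^{-\beta}/\sin\pi\beta$ we obtain

$$-g_k(z)=\int_0^\infty N(t)\Big(\frac z{t(t+z)}-\frac z{t(t+1)}\Big)dt.$$

The same integral with $\lfloor N(t)\rfloor$ in place of $N(t)$ is a logarithm of $e^{bz}h_k(z)$. Consequently,

$$h_k(z)=\exp\Big(-g_k(z)-\int_0^\infty\frac{z\,\{N(t)\}}{t(t+z)}\,dt\Big).$$

In the region of (5), we have $|t+z|\ge\max(t,|z|)/\sqrt2$. Also $\{N(t)\}\le\min(1,\sqrt t)$. Splitting the last integral at $1$ and $|z|$ bounds its modulus by $\sqrt2(3+\log|z|)$. This proves (5). □

The next lemma constructs the curve. Its proof uses the localization of Cauchy integrals that is standard in rational approximation (Vitushkin, 1967).

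**Lemma 4.** *There are a meromorphic function $\psi$ and a non-zero entire function $B$ such that $B\psi$ is entire and, with an absolute constant $C$:*

*(a) $|B(z)|+|(B\psi)(z)|\le\exp(C\langle z\rangle^{2/3})$ on $\mathbb C$;*

*(b) $1\le|\psi(z)|\le C$ where $d(z)\le\ell(z)$;*

*(c) $|\psi(z)-z^4|\le C$ and $|B(z)|\ge\exp(-C\langle z\rangle^{2/3})$ where $d(z)\ge8\ell(z)$.*

**Proof.** The function $\ell$ has Lipschitz constant at most $1/20$. Put

$$v(z)=z^4\min\{1,\max\{0,\,d(z)/\ell(z)-4\}\}.$$

This function is locally Lipschitz. Its derivative $\bar\partial v$ is bounded by $C\langle z\rangle^4$ and vanishes outside $E=\{4\ell\le d\le5\ell\}$. Since $d\ge1$ on the closed unit disc, $E$ does not meet that disc.

Choose a maximal set $Z\subset E$ such that the discs of radius $\ell(p)/3$ about the points $p\in Z$ are disjoint. The discs of radius $\ell(p)$ then cover $E$. Partition $E$ into Borel sets $E_p\subset\{|s-p|\le\ell(p)\}$. Comparing areas in dyadic annuli shows that $Z$ has at most $Cr^{1/2}$ points of modulus at most $r$.

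Put $N_p=\lceil6\log_2\langle p\rangle\rceil$ and

$$v_p(z)=\frac1\pi\int_{E_p}\frac{\bar\partial v(s)}{z-s}\,d^2s,\qquad R_p(z)=\frac1\pi\int_{E_p}\bar\partial v(s)\sum_{j=0}^{N_p-1}\frac{(s-p)^j}{(z-p)^{j+1}}\,d^2s.$$

Then $v_p$ is continuous, $|v_p|\le C\langle p\rangle^5$, and $\bar\partial v_p=\mathbf 1_{E_p}\bar\partial v$. The geometric series gives

$$|R_p(z)-v_p(z)|\le C\langle p\rangle^52^{-N_p}\le C\langle p\rangle^{-1}\qquad(|z-p|\ge2\ell(p)).\tag{6}$$

The sum of these bounds over $Z$ is at most an absolute constant $C_0$. Define

$$\psi=C_0+1+v+\sum_{p\in Z}(R_p-v_p).$$

The series converges locally uniformly off $Z$, and $\bar\partial\psi=0$ there. Thus $\psi$ is meromorphic, with a pole of order at most $N_p$ at $p$.

If $|z-p|<2\ell(p)$ for some $p\in Z$, then $2\ell(p)<d(z)<7\ell(p)$ and $0.9\ell(p)<\ell(z)<1.1\ell(p)$. Hence $\ell(z)<d(z)<8\ell(z)$. In the regions of (b) and (c), therefore, (6) applies to every $p$. Since $v=0$ in the first region and $v=z^4$ in the second, the assertions about $\psi$ follow.

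Let $B(z)=\prod_p(1-z/p)^{N_p}$. It has at most $Cr^{3/5}$ zeros of modulus at most $r$, counted with multiplicity. Hence

$$|B(z)|\le B^+(z):=\prod_p(1+|z|/|p|)^{N_p}\le\exp(C\langle z\rangle^{3/5}).$$

At a given $z$, the number of $p$ to which (6) does not apply is at most $C\langle z\rangle^{1/2}$. Each of them has $\langle p\rangle\le C\langle z\rangle$, and cancelling the pole gives $|BR_p|(z)\le CN_p\langle z\rangle^6B^+(z)$. This proves (a).

In the region of (c), every $p$ satisfies $|z-p|\ge1/10$. Thus $|1-z/p|\ge1/(20\langle z\rangle)$ for $|p|\le2|z|$, while $|1-z/p|\ge e^{-2|z|/|p|}$ for $|p|>2|z|$. Multiplying these bounds and using the count of zeros gives the lower bound for $B$. □

We write $q(z,w)=B(z)w-(B\psi)(z)$. This non-zero entire function vanishes on the curve $w=\psi(z)$, and $|q(\zeta)|\le\exp(C\langle\zeta\rangle^{2/3})$.

We next extend $h_k$ from finitely many dilates of the curve by the usual $\bar\partial$ method (see Berenstein & Taylor, 1980). The essential point is that the bound (7) does not depend on the number of dilates.

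**Lemma 5.** *Let $S\subset[1,2]$ be finite, $k\ge1$ and $0<\varepsilon\le1$. There is an $\eta=\eta(S,k,\varepsilon)>0$ with the following property. For every admissible sequence with $\beta_k\le\eta$, there is an entire function $F$ on $\mathbb C^2$ such that $F(0)=1$ and*

$$|F(\zeta)|\le\exp\big(\varepsilon+k|\operatorname{Re}z|+|\zeta|^{5/6}\big),\tag{7}$$

$$|F(az,a\psi(z))|\le2|h_k(az)|\qquad(a\in S,\ d(z)\le\ell(z)).\tag{8}$$

**Proof.** In this proof, constants depend only on $S$ and $k$. We take $r$ large in terms of $S,k,\varepsilon$ only. By (4), we can then choose $\eta$ so that $|h_k(z)|\le e^{\varepsilon/2}$ for $|z|\le r$. Put

$$Q(\zeta)=\prod_{a\in S}q(\zeta/a),\qquad Y=\{\zeta:|z|\ge r,\ |w|\le|z|^3,\ d(z)\ge20\ell(z)\}.$$

Suppose that $\operatorname{dist}(\zeta,Y)<1$. For large $r$ we have $d(z)\ge16\ell(z)$, so Lemma 2(a) gives $d(z/a)\ge8\ell(z/a)$ for $a\in S$. Moreover, $|w|\le(|z|+1)^3+1$, whereas $|\psi(z/a)|\ge|z|^4/16-C$. Lemma 4(c) now gives

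$$|Q(\zeta)|\ge\exp(-C\langle\zeta\rangle^{2/3})\qquad(\operatorname{dist}(\zeta,Y)<1).\tag{9}$$

We also claim that

$$|h_k(z)|\le\exp\big(k|\operatorname{Re}z|+C\langle\zeta\rangle^{4/5}\big)\qquad(\zeta\notin Y).\tag{10}$$

For $|z|<r$ this follows from the choice of $\eta$, and for $|w|>|z|^3$ it follows from (4). In the remaining case, $|z|\ge r$ and some $z'\in\Omega$ satisfies $|z-z'|<\langle z\rangle^{3/4}$. For large $r$, the segment $[z,z']$ lies in the region of (5). Lemma 2(a) gives $u_k(z')\ge-k\operatorname{Re}z'$, so (2) gives

$$u_k(z)\ge-k|\operatorname{Re}z|-C\langle z\rangle^{3/4}\log\langle z\rangle.$$

Now (5) proves the claim.

Choose a smooth $\tau:\mathbb C^2\to[0,1]$ that vanishes near $Y$, equals $1$ at distance at least $1/2$ from $Y$, and has gradient bounded by an absolute constant. Define $\Gamma=h_k(z)\,\bar\partial\tau/Q$ within distance $1$ of $Y$, and $\Gamma=0$ elsewhere. This form is smooth and $\bar\partial$-closed. With the plurisubharmonic weight $\Phi=2k|\operatorname{Re}z|+|\zeta|^{5/6}$, estimates (9) and (10) give

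$$\int|\Gamma|^2e^{-\Phi}\le C\int_{|\zeta|\ge r-1}\exp\big(C\langle\zeta\rangle^{4/5}-|\zeta|^{5/6}\big)=:\delta(r)^2,$$

and $\delta(r)\to0$ as $r\to\infty$.

Let $v$ be the solution supplied by (H). Then $F_0=\tau h_k-Qv$ is entire. Near a zero of $Q$ we have $\tau=1$ by (9), so $v$ is holomorphic there. Hence $F_0=h_k$ on the zero set of $Q$.

The value $F_0(\zeta)$ is the mean of $F_0$ over the unit ball about $\zeta$. By (H), the upper bound for $q$, and the Cauchy–Schwarz inequality, the mean of $|Qv|$ over this ball is at most

$$C\delta(r)\exp(k|\operatorname{Re}z|+|\zeta|^{5/6}).$$

If $|z|\le r-1$, the mean of $|\tau h_k|$ is at most $e^{\varepsilon/2}$. If $|z|>r-1$ and $r$ is large, (10) bounds it by $\exp(k|\operatorname{Re}z|+|\zeta|^{5/6})$. At $\zeta=0$, the mean of $\tau h_k$ is exactly $1$. Therefore

$$|F_0(\zeta)|\le\big(e^{\varepsilon/2}+C\delta(r)\big)\exp(k|\operatorname{Re}z|+|\zeta|^{5/6}),\qquad|F_0(0)-1|\le C\delta(r).$$

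For sufficiently large $r$, the function $F=F_0/F_0(0)$ satisfies (7) and (8). □

These lemmas yield the converse of Theorem 2 with respect to the scales.

**Theorem 3.** *Let $n\ge2$, and let $A\subset\mathbb R$ have no finite accumulation point. There is a real nondegenerate $\sigma\in C^\infty(\mathbb R^n)$ such that every open ball supports a non-zero real $\mu\in C_c^\infty(\mathbb R^n)$ with*

$$\int\sigma(ax+\theta)\mu(x)\,dx=0\qquad(a\in A,\ \theta\in\mathbb R^n).$$

*In particular, if $K$ has an interior point, then $\Sigma(\sigma,A)$ is dense neither in $C(K)$ nor in $L^1(K)$.*

**Proof.** *Step 1: a function on the plane.* For $k\ge1$, the set

$$S_k=\{2^{-k}|a|:a\in A,\ 2^k\le|a|<2^{k+1}\}$$

is finite. Fix an admissible sequence with $\beta_k\le\eta(S_k,k,2^{-k})$ for every $k$, and let $F_k$ be the corresponding functions of Lemma 5. From now on, constants may depend on all fixed data.

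Choose a smooth $\chi:\mathbb C\to[0,1]$ with bounded gradient, equal to $1$ near $\Omega$ and supported in $\{d\le1/20\}$. On its support, $\operatorname{Re}z>1$, and $\psi$ is holomorphic with $1\le|\psi|\le C$. Put

$$W(z)=\exp\big(g_1(z)-g_*(z)-z^{9/10}\big).$$

By (2) and Lemma 2(b), for every $M>0$ we have

$$u(z)\ge-C\log\langle z\rangle,\qquad |W(z)|\le C_M\exp\big(u(z)-M\operatorname{Re}z-c|z|^{9/10}\big)\qquad(z\in\operatorname{supp}\chi).\tag{11}$$

On $\operatorname{supp}\bar\partial\chi$, either $u(z)<0$ or $\operatorname{Re}z<2$. In both cases $u(z)\le C\log\langle z\rangle$, by (3). Hence

$$f(x_1,x_2)=\int_{\mathbb C}e^{x_1z+x_2\psi(z)}\,W(z)\,\bar\partial\chi(z)\,d^2z$$

converges locally uniformly with all its derivatives, and defines a smooth complex function on $\mathbb R^2$.

*Step 2: $f$ is nondegenerate.* Suppose that $P(D)f=0$ for a non-zero homogeneous $P$. Put $p(z)=P(z,\psi(z))$ and $\gamma=pW\bar\partial\chi$. The function $\gamma$ is bounded, integrable, and supported in $\operatorname{Re}z\ge1$. Setting $x_2=0$ gives

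$$\int e^{tz}\gamma(z)\,d^2z=0\qquad(t\in\mathbb R).$$

For $\operatorname{Re}s<0$, multiply by $e^{-ts}$ and integrate over $t<0$. We find that the Cauchy transform

$$\mathcal C\gamma(s)=\frac1\pi\int\frac{\gamma(z)}{s-z}\,d^2z$$

vanishes in the left half-plane. The function $\chi pW-\mathcal C\gamma$ is entire, since its $\bar\partial$-derivative is zero. It vanishes in the left half-plane, and hence everywhere. Since $\mathcal C\gamma$ is bounded, $pW$ is bounded on $[2,\infty)$.

On the other hand, $1\le|\psi|\le C$ on this ray, so the non-zero term of $P$ with the highest power of $z$ dominates. Thus $|p(r)|\ge c$ for large $r$. Also

$$W(r)\ge\exp\big(\tfrac12(r-r^{1-\beta_2})-r^{9/10}\big)\to\infty.$$

This is a contradiction.

*Step 3: a test function of small support.* Given $\delta>0$, choose $J\ge1$ with $\sum_{k\ge J}k2^{-k}\le\delta$, and put

$$G(\zeta)=\prod_{k\ge J}F_k(2^{-k}\zeta).$$

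By (7), on each ball the real parts of $F_k(2^{-k}\zeta)-1$ are bounded above by a summable sequence. These functions vanish at $0$. The Borel–Carathéodory inequality, applied on complex lines through $0$, shows that the product converges locally uniformly. We have $G(0)=1$. Both $G$ and the product with any one factor omitted are bounded by

$$\exp(1+\delta|\operatorname{Re}z|+2|\zeta|^{5/6}).$$

Let $\delta_j=\delta j^{-8/7}/8$ and $\Lambda(z)=\prod_{j\ge1}\sinh(\delta_jz)/(\delta_jz)$. We have $\sum\delta_j\le\delta$ and $|\sinh s/s|\le e^{|\operatorname{Re}s|}\min(1,1/|s|)$. Counting the indices with $\delta_j|z|\ge e$ gives

$$|\Lambda(z)|\le\exp(1+\delta|\operatorname{Re}z|-c|z|^{7/8}).$$

Now define the non-zero entire function

$$F(\zeta)=z\,\Lambda(z)\Lambda(w)\,G(\zeta)\,G(-\zeta)\prod_{a\in A,\ 0<|a|<2^J}q(\zeta/a).\tag{12}$$

The last product is finite. Since $7/8>5/6>2/3$,

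$$|F(\zeta)|\le C\exp\big(3\delta(|\operatorname{Re}z|+|\operatorname{Re}w|)-c|\zeta|^{7/8}\big).$$

By the Paley–Wiener theorem, $F(z,w)=\int e^{zx_1+wx_2}\nu(x)\,dx$ for a non-zero smooth function $\nu$ supported in $[-3\delta,3\delta]^2$.

*Step 4: orthogonality.* Fix $a\in A$ and $\theta\in\mathbb R^2$. By Fubini's theorem,

$$\int f(ax+\theta)\nu(x)\,dx=\int H\,\bar\partial\chi\,d^2z,\qquad H(z)=F(az,a\psi(z))\,e^{\theta_1z+\theta_2\psi(z)}\,W(z).\tag{13}$$

The function $H$ is holomorphic near $\operatorname{supp}\chi$. If $|a|<2^J$, then $H=0$, because of the factor $z$ or the factor $q(\zeta/a)$ in (12).

Otherwise, $|a|=2^kb$ with $k\ge J$ and $b\in S_k$. Then $F(az,a\psi(z))$ contains the factor $F_k(bz,b\psi(z))$. By (8), (5), Lemma 2(a), and the first inequality of (11),

$$|F_k(bz,b\psi(z))|\le C|z|^2e^{-b\,u(z)+2k\operatorname{Re}z}\le C\langle z\rangle^Ce^{-u(z)+2k\operatorname{Re}z}\qquad(z\in\operatorname{supp}\chi).$$

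Since $\psi$ is bounded there, the other factors of $F(az,a\psi(z))$ have a product bounded by $C\exp(C\operatorname{Re}z+C|z|^{5/6})$. Taking $M$ large in (11), we obtain

$$|H(z)|\le C\exp(-c|z|^{9/10})\qquad(z\in\operatorname{supp}\chi).$$

Thus $\chi H$ and $\bar\partial(\chi H)=H\bar\partial\chi$ are both integrable on $\mathbb C$. An integrable derivative of an integrable function has integral zero, so (13) vanishes.

*Step 5: real functions and higher dimensions.* The convolution $\mu=\nu*\bar\nu$ is real, non-zero, and supported in $[-6\delta,6\delta]^2$. Since $\theta$ was arbitrary in Step 4, every translate of $\mu$ annihilates all $f(ax+\theta)$ with $a\in A$. It therefore annihilates their real and imaginary parts.

At least one of $\operatorname{Re}f$ and $\operatorname{Im}f$ is nondegenerate, since otherwise a product of two homogeneous operators would annihilate $f$. Call it $\sigma_0$. It does not depend on $\delta$, so it serves for $n=2$.

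For $n>2$, write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$ and take $\sigma(x)=\sigma_0(x')e^{-|x''|^2}$. The partial derivatives of the Gaussian are linearly independent. A homogeneous relation $\sum_\alpha P_\alpha(D')(D'')^\alpha\sigma=0$ therefore forces $P_\alpha(D')\sigma_0=0$, and hence $P_\alpha=0$, for every $\alpha$. The required test functions are the translates of $\mu(x')\omega(x'')$, where $\omega$ is a real bump function of small support.

Finally, a non-zero bounded real function orthogonal to $\Sigma(\sigma,A)$ cannot lie in its $L^1(K)$-closure. □

Theorems 2 and 3 together give our main result.

**Theorem 4.** *For $n\ge2$ and $A\subset\mathbb R$, the following are equivalent.*

1. *$A$ has a finite accumulation point.*
2. *For every nondegenerate $\sigma\in\mathcal M$ and every compact $K$, the space $\Sigma(\sigma,A)$ is dense in $C(K)$.*
3. *For every nondegenerate $\sigma\in C^\infty(\mathbb R^n)$, there is a closed ball $K$ of positive radius such that $\Sigma(\sigma,A)$ is dense in $L^1(K)$.*

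**Proof.** If 1 holds, apply Theorem 2 with $U=\mathbb R^n$ to a bounded infinite subset of $A$. This gives 2, which clearly implies 3. By Theorem 3, statement 3 implies 1. □

By Theorem 2, the nondegenerate functions are exactly the members of $\mathcal M$ that are universal with unrestricted scales. So Theorem 4 identifies all restrictions on the scales that never destroy universality.

Both the assumption $n\ge2$ and the absence of a growth condition matter. The following complement, which uses only classical tools, shows this.

**Theorem 5.** *For $A\subset\mathbb R$ and any fixed $n\ge1$, the following are equivalent.*

1. *$A$ is complete.*
2. *For every nondegenerate $\sigma\in\mathcal M$ of polynomial growth on $\mathbb R^n$, the space $\Sigma(\sigma,A)$ is dense in every $C(K)$.*

*For $n=1$, the words 'of polynomial growth' may be omitted.*

**Proof.** Let $A$ be complete. As before, we may assume that $0\notin A$ and that $\sigma$ is locally bounded. If density fails, Lemma 1 gives a non-zero measure $\lambda$ on some $K$ such that

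$$\int\phi(ax+\theta)\,d\lambda(x)=0\qquad(a\in A,\ \theta\in\mathbb R^n)\tag{14}$$

for every $\phi=\sigma*\omega$ with $\omega\in C_c^\infty$. Choose $k$ and $P$ as in (1). We show that $P(D)\sigma=0$, which contradicts nondegeneracy.

If $\sigma$ has polynomial growth, then (14) extends by continuity to all Schwartz functions $\omega$. Take $\hat\omega\in C_c^\infty$. By the Paley–Wiener–Schwartz theorem, the left side of (14), as a function of $a$, is the Fourier transform of a compactly supported distribution. By completeness it vanishes identically. Differentiation at $a=0$ gives $(P(D)\sigma)*\omega=0$. Such $\omega$ are dense in the Schwartz space, so $P(D)\sigma=0$.

Now let $n=1$, with no growth assumption. Let $X$ be the closed translation invariant space of all continuous complex $\phi$ satisfying (14). If $x^je^{sx}\in X$, then $x^ie^{sx}\in X$ for all $i\le j$. In particular, the Laplace transform of $\lambda$ vanishes on $sA$. Completeness excludes non-zero imaginary $s$.

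If $\operatorname{Re}s\ne0$, the Blaschke condition in the left and right half-planes gives $\sum_{a\in A}1/|a|<\infty$. Then $\prod_{a\in A}\sin(\pi t/a)/(\pi t/a)$ is the Fourier transform of a compactly supported probability measure and vanishes on $A$. This too is excluded, so $s=0$. Since $x^k\notin X$, result (S) shows that $X$ consists of polynomials of degree less than $k$. Again $P(D)\sigma=0$.

Conversely, suppose that $A$ is not complete. After mollification, there is a non-zero $\nu\in C_c^\infty(\mathbb R)$ with $\hat\nu=0$ on $A$. The function $E(t)=\hat\nu(t)\hat\nu(-t)$ is even. Hence $E(|\xi|)$ extends to an entire function of exponential type on $\mathbb C^n$, rapidly decreasing on $\mathbb R^n$. It is the Fourier transform of some non-zero $\mu\in C_c^\infty(\mathbb R^n)$.

Let $\sigma$ be the Fourier transform of the uniform measure on the unit sphere. It is real, smooth and bounded. It is nondegenerate, because a homogeneous polynomial vanishing on the sphere is zero. However,

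$$\int\sigma(ax+\theta)\mu(x)\,dx=E(a)\sigma(\theta)=0\qquad(a\in A),$$

so density fails on a ball containing $\operatorname{supp}\mu$. □

## 4. Examples

In this section, we apply the theorems to particular scales and activation functions.

### 4.1. One-dimensional example

Let $A=\{\sqrt j:j\ge1\}$. A non-zero entire function of exponential type has $O(r)$ zeros in $[0,r]$, whereas $A$ has $\lfloor r^2\rfloor$ points there. Thus $A$ is complete. By Theorem 5, these scales make every non-polynomial $\sigma\in\mathcal M$ on the line universal, although they have no finite accumulation point.

### 4.2. Multi-dimensional example

For $n\ge2$, the scales $\sqrt j$ still serve every nondegenerate activation function of polynomial growth. By Theorem 3, they fail for some smooth nondegenerate one. So do the much denser scales $\log\log j$, $j\ge3$. In contrast, the scales $1+2^{-j}$ serve all nondegenerate functions in $\mathcal M$.

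For radially symmetric $\sigma$, nondegeneracy is easy to check. Suppose that $P(D)\sigma=0$ on a ball about the origin, or on $\mathbb R^n$, with $P$ real, non-zero and homogeneous of degree $k$. Averaging $P^2$ over the orthogonal group gives $\Delta^k\sigma=0$ there. Then $\sigma$ agrees almost everywhere with a real analytic radial function, whose power series in $|x|^2$ must terminate. So for radial functions the non-polynomial condition of Liao et al. (2003) is correct.

In particular, the non-integrable function $e^{|x|}$ used in their experiments is nondegenerate on every ball about the origin. By Theorem 2, it is universal on each $K$ with the scales $1+2^{-j}$ and with shifts in a fixed cube depending only on $K$.

## 5. Conclusion

We have determined the sets of scales that preserve the universal approximation property of RBF networks whose activation functions are continuous almost everywhere and locally essentially bounded. In two or more dimensions, they are exactly the sets with a finite accumulation point. In one dimension, and in any dimension under polynomial growth, they are exactly the complete sets. The results concern density only. We have not estimated the number of hidden nodes, nor located the rate of growth at which the two conditions separate.
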